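\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nnz}{\mathbf{nnz}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mPhi}{\mathbf{\Phi}}
\newcommand{\mPsi}{\mathbf{\Psi}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
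\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Stot}{\mathfrak{S}_p(\mA)}
\newcommand{\Mult}{\textup{\textsc{Mult}}}
\newcommand{\Solve}{\textup{\textsc{Solve}}}

\title{Computing All $\ell_p$ Sensitivities to Relative Error\\ for Less Than One Regression per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_p$ sensitivity of a row of an $n\times d$ matrix is the largest share of an $\ell_p$ objective that this row can carry. Known algorithms for approximating all sensitivities to a constant factor, when $p\neq2$, solve one regression problem per row. For $p=1$ this costs about $d^\omega$ per row, where $\omega$ is the matrix multiplication exponent. Padmanabhan, Woodruff, and Zhang showed that $n/\alpha$ such problems suffice if an additive error is allowed.

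We compute $(1+\varepsilon)$-approximations to all $\ell_1$ sensitivities, with no additive error, in time $\Ot(nd^{5/4+\eta}+\mathrm{poly}(d))$ for any fixed $\varepsilon,\eta>0$. For general $p$, the exponent $5/4$ becomes $1/p+p/4$ when $p\le2$ and $p/2$ when $p\geq2$. In every case the cost per row is polynomially smaller than the size of one regression instance. Under the additive error of the earlier work, our runtime for $p=1$ is $\Ot(\nnz(\mA)+\frac n\alpha d^{5/4+\eta}+\mathrm{poly}(d))$, and for $p>1$ we also remove its multiplicative loss of $\alpha^{p-1}$. The main tool is a recursive accelerated proximal method in which the most frequent matrix-vector products are computed from small sketches that all rows share.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to shrink a dataset with $n$ examples and $d\ll n$ features is to keep a weighted random sample of the examples. Sensitivity sampling~\cite{LS10,FL11} chooses each example with probability proportional to the largest fraction of the loss it can ever account for. For $\ell_p$ regression, this can give smaller samples than Lewis weights when the sensitivities have a small sum~\cite{WY23b}.

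The obstacle to using sensitivities is their cost. For $p=2$ they are the leverage scores, and all of them can be approximated at once. For $p\ne2$, each is the value of its own convex program. One can first replace the matrix by a subspace embedding with $\Ot(d^{\max(1,p/2)})$ rows, but $n$ programs remain. For $p=1$, each is a linear program solvable in time $d^{\omega+o(1)}$~\cite{CLS21,JKZ26}. Here $\omega<2.372$~\cite{ADV25}, and a recent preprint gives $\omega\le 9/4$~\cite{OAI26}. Faster general-purpose solvers cannot take this approach below $nd^{1+\max(1,p/2)}$, since each call reads the embedding.

Padmanabhan, Woodruff, and Zhang~\cite{PWZ23} reduced the \emph{number} of programs, at the price of an additive error. We reduce the amortized \emph{cost} of a program, using the fact that all of them share one matrix.

\subsection{Our contributions}

\begin{definition}[$\ell_p$ sensitivities~\cite{LS10}]
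Let $\mA\in\R^{n\times d}$ have full column rank and rows $\va_1,\dots,\va_n$, and let $p\ge1$. The sensitivity of row $i$ and the total sensitivity are
\[
\sigma_p(\va_i)=\max_{\vx\neq\mathbf 0}\frac{|\va_i^\top\vx|^p}{\|\mA\vx\|_p^p}
\qquad\text{and}\qquad \Stot=\sum_{i\in[n]}\sigma_p(\va_i).
\]
\end{definition}

The main theorem of~\cite{PWZ23} returns, for $1\le\alpha\ll n$, estimates with
\begin{equation}\label{eq:pwz}
\sigma_p(\va_i)\le\widetilde\sigma_i\le O\big(\alpha^{p-1}\sigma_p(\va_i)+\tfrac{\alpha^p}{n}\Stot\big)
\end{equation}
by solving $\Ot(n/\alpha)$ programs. For $p=1$ its runtime is $\Ot(\nnz(\mA)+\frac n\alpha d^\omega)$. Our runtimes are stated in terms of the exponent
\[
e(p)=\begin{cases}\frac1p+\frac p4&\text{if }1\le p\le2,\\[2pt] \frac p2&\text{if }p\ge2.\end{cases}
\]
For example, $e(1)=5/4$, $e(3/2)=25/24$, and $e(2)=1$. In the informal statements below, $p\geq 1$ and $\varepsilon,\eta>0$ are arbitrary constants.

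\begin{description}[style=unboxed,leftmargin=0cm]
\item[(1) Relative error.] Our first result has no additive term.

\begin{theorem}[\textbf{All sensitivities to relative error}; informal version of Theorem~\ref{thm:relative}]\label{thm:inf1}
There is an algorithm that, with high probability, returns estimates satisfying
\[\sigma_p(\va_i)\le\widetilde\sigma_i\le(1+\varepsilon)\sigma_p(\va_i)\quad\text{for all }i\in[n]\]
in time $\Ot(nd^{e(p)+\eta}+\mathrm{poly}(d))$. For $p\le2$, the runtime can instead be taken to be $\Ot(d^\eta(nd^{e(p)+\omega-2}+d^{5/2}+d^{\omega+1/4}))$.
\end{theorem}

For tall dense matrices and $p\in[1,2]$, the first bound is within a factor $d^{1/4+\eta}$ of the input size. The degree of its $\mathrm{poly}(d)$ term depends on $p$ and $\eta$. The second bound shows that the improvement does not need very tall matrices: for $p=1$ it is polynomially below $nd^\omega$ for every $n\ge d$, and with $\omega\le9/4$ it is $\Ot(nd^{3/2+\eta})$.

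\item[(2) Additive error.] The savings carry over to the setting of \eqref{eq:pwz}, with a better guarantee.

\begin{theorem}[\textbf{Trading accuracy for time}; informal version of Theorem~\ref{thm:additive}]\label{thm:inf2}
For $1\le\alpha\le n$, there is an algorithm that, with high probability, returns estimates satisfying
\[\sigma_p(\va_i)\le\widetilde\sigma_i\le(1+\varepsilon)\sigma_p(\va_i)+\tfrac{\alpha^{\max(1,p-1)}}{n}\Stot\quad\text{for all }i\in[n]\]
in time $\Ot(\nnz(\mA)+\frac n\alpha d^{e(p)+\eta}+\mathrm{poly}(d))$.
\end{theorem}

\item[(3) A solver for batches of regression problems.] We write each sensitivity in terms of a proximal problem with a large step size $\lambda$. Acceleration reduces it to $\Ot(b)$ proximal problems with step size $\lambda/b^2$, and we apply this reduction recursively. The level with step size $\gamma$ then performs about $\sqrt{\lambda/\gamma}$ products with one fixed projection matrix.

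We measure residuals in a norm in which, for small $\gamma$, only a few large entries of each product matter. These entries can be recovered after hashing both the rows and the columns of the projection. The resulting small matrix does not depend on the row of $\mA$ being processed. We can therefore apply it for all rows together by fast rectangular matrix multiplication, at an amortized cost almost linear in its side length.
\end{description}

We count operations on real numbers and make no claim about bit complexity or practical speed. Our dependence on $1/\varepsilon$ is polynomial. We leave open whether time $nd^{1+\eta}+\mathrm{poly}(d)$ is possible for $p\neq2$.

\subsection{Related work}

The closest work is~\cite{PWZ23}. The idea behind Theorem~\ref{thm:inf2} of merging rows with random signs is theirs. We improve its analysis by using Clarkson's inequalities in place of H\"older's. Lewis weights can be computed quickly~\cite{CP15,FLPS22,Pad26}, but the known comparisons with sensitivities lose a factor $d^{|1-p/2|}$; see~\cite[Proposition 1.7]{Pad26} for $p>2$.

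Our solver combines several known ideas. Accelerated proximal point methods are developed in~\cite{Gul92,FGKS15,LMH15}, and acceleration with inexact gradients is analyzed in~\cite{SLB11}. For linear systems, multi-level sketching and recursion through a chain of regularized problems appear in~\cite{DMY24,DS25}. Heavy hitter sketches are used inside linear programming and regression solvers in~\cite{BLSS20,AJK24}, and coordinatewise accurate sketched products in~\cite{LSZ19,AJK24}. Sampling from the difference of two iterates comes from~\cite{CJST19}. Aggregating both sides of a matrix product to find its large entries appears in~\cite{Pag13,Val15}. What is new here, to our knowledge, is a nonlinear recursion that converges when given only such sparse approximate products, and the resulting amortized runtime.

\section{Notation and preliminaries}\label{sec:prelim}

Matrices and vectors are in boldface. We write $p'=p/(p-1)$, with $1'=\infty$. We assume that $\mA$ has no zero rows, so that $n\le\nnz(\mA)$, the number of its nonzero entries. The notation $\Ot$ hides factors polylogarithmic in the problem size and $1/\varepsilon$, and these may depend on the constants $p$ and $\eta$. Arithmetic operations, comparisons, real powers, and random draws have unit cost. The lemmas of this section are proved in Appendix~\ref{app}.

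\paragraph{Sensitivities as a norm.} For $\vu\in\R^d$, let
\begin{equation}\label{eq:nu}
\nu_{\mA}(\vu)=\max_{\vx\ne\mathbf 0}\frac{\vu^\top\vx}{\|\mA\vx\|_p}=\min\{\|\vy\|_{p'}:\mA^\top\vy=\vu\},
\end{equation}
where the equality is norm duality. This is a norm, and $\sigma_p(\va_i)=\nu_\mA(\va_i)^p$.

\begin{lemma}\label{lem:type}
Let $t=\min(p,p')$, and let $s_j$ be independent uniform signs. For all vectors $\vu_j$, we have $\E\,\nu_\mA(\sum_js_j\vu_j)^t\le\sum_j\nu_\mA(\vu_j)^t$.
\end{lemma}

\paragraph{Subspace embeddings and sketches.}

\begin{fact}[{\cite{CP15}; \cite[Theorem 1.3]{WY23a}}]\label{fact:embed}
In time $\Ot(\nnz(\mA)+d^{\omega+o(1)})$ one can sample and rescale $\Ot(d^{\max(1,p/2)}/\varepsilon^2)$ rows of $\mA$ to form $\mB$ such that, with probability $0.999$, $\|\mB\vx\|_p=(1\pm\varepsilon)\|\mA\vx\|_p$ for all $\vx$.
\end{fact}

The next lemma is the usual splitting of rows by Lewis weights, as in~\cite{CP15}.

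\begin{lemma}\label{lem:split}
Let $p>2$, and let $\mB$ have rank $d$ and at most $M$ rows. In time $\mathrm{poly}(M)$ one can compute a matrix $\mB'$ with $m\in[M,3M]$ rows such that $\|\mB'\vx\|_p=\|\mB\vx\|_p$ for all $\vx$ and every leverage score of $\mB'$ is at most $3d/m$.
\end{lemma}

\begin{fact}[Heavy hitters~\cite{CCF04,LNNT16}]\label{fact:hh}
For $s\le m$, one can sample in time $\Ot(m)$ a matrix $\mPhi$ with $m$ columns, $\Ot(s)$ rows, and $\Ot(1)$ nonzeros per column, with the following property. For any fixed $\vv$, a decoder given $\mPhi\vv$ returns in time $\Ot(s)$ an $\Ot(s)$-sparse vector that, with probability $0.95$, is within $\|\vv\|_2/\sqrt s$ of $\vv$ in every coordinate.
\end{fact}

A \emph{CountSketch} matrix $\mPsi\in\R^{s\times m}$ has in each column, independently, a uniform sign in a uniform position. For fixed $\vu,\vw$, the variable $\langle\mPsi\vu,\mPsi\vw\rangle$ has mean $\langle\vu,\vw\rangle$ and variance at most $2\|\vu\|_2^2\|\vw\|_2^2/s$.

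\paragraph{Matrix multiplication.} Call a pair $(\mu,\kappa)$, with $\mu\geq1$ and $\kappa$ a positive integer, \emph{admissible} if an $s\times s$ matrix can be multiplied by an $s\times s^\kappa$ matrix in $O(s^{\kappa+\mu})$ operations. By splitting into blocks, a matrix with both sides at most $s\le\Ot(m)$ can then be applied to $Q\ge m^\kappa$ vectors in time $\Ot(Qs^\mu)$.

\begin{fact}\label{fact:mm}
For every $\eta>0$, the pair $(\omega-1+\eta,1)$ is admissible, and $(1+\eta,\kappa)$ is admissible for some $\kappa=\kappa(\eta)$.
\end{fact}

The second claim is the theorem of Lotti and Romani~\cite{LR83} that $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$; see also~\cite{HP98}.

\paragraph{Proximal problems.} Let $\mP\in\R^{m\times m}$ be the orthogonal projection onto a subspace $V$, let $2<r<\infty$, and put $\beta=\frac12-\frac1r$. Define
\[
f(\vt)=\frac{\|\vt\|_r^2}{2(r-1)},\qquad g=\nabla f,\qquad G_\lambda(\vt)=\vt+\lambda\mP g(\vt)\quad(\lambda>0).
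\]
Explicitly, $g(\vt)_i=\|\vt\|_r^{2-r}\operatorname{sgn}(\theta_i)|\theta_i|^{r-1}/(r-1)$ and $g(\mathbf 0)=\mathbf 0$. The convex function $f$ is $1$-smooth with respect to $\ell_r$~\cite{BCL94}. Hence, by \cite[Theorem 2.1.5]{Nes18},
\begin{equation}\label{eq:smooth}
\|g(\vt)-g(\vt')\|_{r'}\le\|\vt-\vt'\|_r,\qquad \|g(\vt)-g(\vt')\|_{r'}^2\le\langle g(\vt)-g(\vt'),\vt-\vt'\rangle .
\end{equation}
We measure residuals and gradient differences, respectively, in the norms
\[
\N_\lambda(\vxi)=\min_{\vv\in V}\big(\|\vv\|_2^2+\lambda\|\vxi-\vv\|_r^2\big)^{1/2},\qquad
[\vw]_\lambda=\big(\|\mP\vw\|_2^2+\|\vw\|_{r'}^2/\lambda\big)^{1/2}.
\]

\begin{lemma}\label{lem:basic}
Let $0<\gamma\le\lambda$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\N_\lambda(\vv)\le\|\vv\|_2$ for $\vv\in V$. For all $\vxi$, we have $\|\vxi\|_r/\sqrt{1+1/\lambda}\le\N_\lambda(\vxi)\le\sqrt\lambda\|\vxi\|_r$ and $\N_\gamma(\vxi)\le\N_\lambda(\vxi)\le\sqrt{\lambda/\gamma}\,\N_\gamma(\vxi)$.
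\item $[\lambda(g(\vt)-g(\vt'))]_\lambda\le\N_\lambda(G_\lambda(\vt)-G_\lambda(\vt'))$ for all $\vt,\vt'$.
\item $G_\lambda$ is a bijection, and $G_\lambda^{-1}(\vc)$ minimizes $\lambda f(\vt)+\frac12\|\vt-\vc\|_2^2$ over $\vt\in\vc+V$.
\item For every $\vc$, the map $\vy\mapsto\lambda\mP g(G_\lambda^{-1}(\vc+\vy))$ is the gradient of a convex function on $V$ that is $1$-smooth in the Euclidean norm.
\end{enumerate}
\end{lemma}

\paragraph{Acceleration with errors.} We use the following form of Nesterov's method; compare~\cite{SLB11}.

\begin{lemma}\label{lem:agd}
Let $b\geq2$, and let $H$ be $1$-smooth and $b^{-2}$-strongly convex on a Euclidean space, with minimizer $\vy^\star$. Start from $\vx_0=\vv_0=\mathbf 0$ and set
\[
\vy_t=\frac{b\vx_t+\vv_t}{b+1},\qquad \vv_{t+1}=(1-\tfrac1b)\vv_t+\tfrac1b\vy_t-b\vh_t,\qquad \vx_{t+1}=(1-\tfrac1b)\vx_t+\tfrac1b\vv_{t+1}.
\]
If $\|\vh_{t'}-\nabla H(\vy_{t'})\|_2\le\chi$ for all $t'<t$, then $\|\vy_t-\vy^\star\|_2\le\sqrt2\,b\,(e^{-t/(2b)}\|\vy^\star\|_2+2b\chi)$.
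\end{lemma}

\section{Approximating all sensitivities}\label{sec:sens}

Both of our results rest on the following solver, which we construct in Section~\ref{sec:solver}.

\begin{theorem}[Batched proximal solver]\label{thm:solver}
Fix $\beta_0,\eta>0$ and an admissible pair $(\mu,\kappa)$, and let $m$ exceed a sufficiently large constant. Suppose $\beta\ge\beta_0$, $m^{2\beta}\le\lambda\le m^4$, and $\mP_{ii}\le\ell$ for all $i$. Given $\mP$ and $Q\ge m^\kappa$ vectors $\vc\in\R^m$, one can compute for each a vector $\vt$ so that, with probability $0.999$, all of them satisfy $\|\vt-G_\lambda^{-1}(\vc)\|_r\le m^{-6}\|\vc\|_2$. The runtime is
\[
\Ot\Big(\sqrt\lambda\,m^2+Q\,m^{\mu+\eta}\cdot\frac{\sqrt\lambda}{m^\beta}\cdot\max(1,\ell m^{2\beta})^{\beta/(1+2\beta)}\Big).
\]
\end{theorem}

Algorithm~\ref{alg:norms} uses it to evaluate $\nu_\mA$ on any $Q$ given vectors. To state the runtime, let $C=C(p,\eta)$ be a sufficiently large constant, and let $\mathsf T(Q)$ denote either of the bounds
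\begin{align}
&\varepsilon^{-C}\big(Qd^{e(p)+\eta}+d^C\big)&&\text{for }p\ge1,\label{eq:time1}\\
&\varepsilon^{-C}d^\eta\big(Qd^{e(p)+\omega-2}+d^{5/2}+d^{\omega+1/4}\big)&&\text{for }1\le p\le2.\label{eq:time2}
\end{align}

\begin{algorithm}[ht]
\caption{\textbf{Evaluating the Sensitivity Norm on a Batch}}\label{alg:norms}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Matrix $\mA$, scalars $p\ge1$ and $\varepsilon>0$, and $Q$ vectors $\vu\in\R^d$
\Statex \textbf{Output:} For each $\vu$, a $(1\pm O(\varepsilon))$-approximation of $\nu_\mA(\vu)$
\State Compute $\mB$ by Fact~\ref{fact:embed}. Append zero rows until it has at least $d^{\max(1,p/2)}/\varepsilon$ rows
\State If $p>2$, apply Lemma~\ref{lem:split} with $M$ the number of rows. Call the result $\mB\in\R^{m\times d}$
\State Compute $\mathbf\Pi=\mB(\mB^\top\mB)^{-1}\mB^\top$, and $\vc=\mB(\mB^\top\mB)^{-1}\vu$ for every $\vu$
\State If $p=2$, \textbf{return} $\|\vc\|_2$ for every $\vu$
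\State Set $r=\max(p,p')$ if $p>1$, and $r=4+(\ln m)/\varepsilon$ if $p=1$
\State Set $\mP=\mathbf I-\mathbf\Pi$ if $p<2$, and $\mP=\mathbf\Pi$ if $p>2$. Set $\lambda=rm^{2\beta}/\varepsilon$
\State Compute $\vt\approx G_\lambda^{-1}(\vc)$ for every $\vc$ by Theorem~\ref{thm:solver}
\State For every $\vu$, \textbf{return} $\|\vt\|_r$ if $p<2$, and $|\frac{\lambda}{r-1}\langle\vc,\vt\rangle|^{1/2}$ if $p>2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:relative}
Fix $p\ge1$ and $\eta>0$. Given $\mA\in\R^{n\times d}$ of full column rank, $\varepsilon\in(0,1)$, and $Q$ vectors $\vu\in\R^d$, one can compute in time $\Ot(\nnz(\mA)+\mathsf T(Q))$ numbers $\widetilde\sigma(\vu)$ that, with probability $1-1/\mathrm{poly}(n)$, all satisfy
\[\nu_\mA(\vu)^p\le\widetilde\sigma(\vu)\le(1+\varepsilon)\nu_\mA(\vu)^p.\]
In particular, all $\ell_p$ sensitivities of $\mA$ can be $(1+\varepsilon)$-approximated in time $\Ot(\mathsf T(n))$.
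\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is below a small constant. It suffices to show that Algorithm~\ref{alg:norms} meets its output guarantee for all $\vu$ with probability $0.99$. We can then take $p$th powers, rescale to make the error one-sided, adjust $\varepsilon$ by a constant factor, and take medians over $O(\log n)$ runs.

By Fact~\ref{fact:embed}, it is enough to approximate $\nu:=\nu_\mB(\vu)$. Since $\mB^\top\vc=\vu$, \eqref{eq:nu} gives
\[
\nu=\max_{\mathbf 0\neq\vy\in\operatorname{range}\mB}\frac{\langle\vc,\vy\rangle}{\|\vy\|_p}=\min_{\vv\in\ker\mB^\top}\|\vc+\vv\|_{p'}.
\]
This settles $p=2$. For $p\ne2$, the parameter $\beta$ is bounded below in terms of $p$. Since $m\ge1/\varepsilon$ is large, we also have $\lambda\le m^4$. So Theorem~\ref{thm:solver} applies, after adding dummy vectors if $Q<m^\kappa$. Write $\vt_\lambda=G_\lambda^{-1}(\vc)$.

\paragraph{The case $p<2$.} Here $V=\ker\mB^\top$ and $\vc\perp V$. Let $\vt^\circ$ minimize $\|\cdot\|_r$ on $\vc+V$, with value $\nu_r$. If $p>1$, then $\nu_r=\nu$. If $p=1$, then $\nu\le\nu_r\le m^{1/r}\nu\le e^\varepsilon\nu$. By orthogonality, both $\|\vc\|_2$ and $\|\vt^\circ-\vc\|_2$ are at most $\|\vt^\circ\|_2\le m^\beta\nu_r$. Comparing $\vt_\lambda$ with $\vt^\circ$ in Lemma~\ref{lem:basic}(iii) gives
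\[
\nu_r^2\le\|\vt_\lambda\|_r^2\le\nu_r^2+\tfrac{r-1}{\lambda}m^{2\beta}\nu_r^2\le(1+\varepsilon)\nu_r^2 .
\]
The solver's error is at most $m^{-6}\|\vc\|_2\le\varepsilon\nu_r$, which finishes this case.

\paragraph{The case $p>2$.} Here $r=p$ and $\vc\in V=\operatorname{range}\mB$. Put $\Lambda=\lambda/(r-1)$ and define a norm by $|\vy|^2=\|\vy\|_p^2+\|\vy\|_2^2/\Lambda$. Then $\|\vy\|_p^2\le|\vy|^2\le(1+\varepsilon)\|\vy\|_p^2$. By Lemma~\ref{lem:basic}(iii), $\vt_\lambda$ minimizes $\frac\Lambda2|\vt|^2-\langle\vc,\vt\rangle$ on $V$. Optimizing first along each ray shows that
\[
\Lambda\langle\vc,\vt_\lambda\rangle=\max_{\mathbf 0\ne\vy\in V}\frac{\langle\vc,\vy\rangle^2}{|\vy|^2}\in\Big[\frac{\nu^2}{1+\varepsilon},\,\nu^2\Big].
\]
The solver's error changes the left side by at most $\lambda\sqrt m\,m^{-6}\|\vc\|_2^2\le\varepsilon\nu^2$, because $\nu\ge\|\vc\|_2^2/\|\vc\|_p\ge\|\vc\|_2$.

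\paragraph{Runtime.} We have $\sqrt\lambda/m^\beta=\sqrt{r/\varepsilon}=\Ot(1/\varepsilon)$. For $p<2$, take $\ell=1$. Since $\beta\le\frac1p-\frac12$, the last factor in Theorem~\ref{thm:solver} is
\[m^{2\beta^2/(1+2\beta)}\le m^{(2-p)^2/(4p)}=m^{e(p)-1}.\]
For $p>2$, take $\ell=3d/m$. Then $\ell m^{2\beta}=3d/m^{2/p}\le3$, so this factor is constant. Computing the vectors $\vc$ costs $\Ot((Q+m^\kappa)m^\mu)$. The rest of the setup after Fact~\ref{fact:embed} costs $m^{\omega+o(1)}$ for $p\le2$ and $\mathrm{poly}(m)$ for $p>2$. Now substitute $m=\Ot(d^{\max(1,p/2)}/\varepsilon^2)$ and rescale $\eta$. The pair $(1+\eta,\kappa)$ of Fact~\ref{fact:mm} gives \eqref{eq:time1}, and the pair $(\omega-1+\eta,1)$ gives \eqref{eq:time2}.
\end{proof}

\subsection{Estimating sensitivities with additive error}

Following~\cite{PWZ23}, we save further time by evaluating signed sums of rows.

\begin{algorithm}[ht]
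\caption{\textbf{Approximating $\ell_p$ Sensitivities with Additive Error}}\label{alg:hash}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Matrix $\mA$ and scalars $p\geq1$, $\varepsilon\in(0,1)$, $\alpha\in[1,n]$
\Statex \textbf{Output:} Estimates $\widetilde\sigma_1,\dots,\widetilde\sigma_n$
\State Set $k=\lceil10(4/\varepsilon)^pn/\alpha\rceil$ and $L=\Theta(\log n)$
\State In each of $L$ rounds, give every row an independent uniform sign and an independent uniform bucket in $[k]$, and form the signed sum of each bucket
\State Apply Theorem~\ref{thm:relative} to the $kL$ bucket sums
\State \textbf{Return}, as $\widetilde\sigma_i$, the $\lceil0.7L\rceil$th smallest of the $L$ estimates for the buckets containing row $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:additive}
Fix $p\ge1$ and $\eta>0$. Given $\mA\in\R^{n\times d}$ of full column rank, $\varepsilon\in(0,1)$, and $\alpha\in[1,n]$, one can compute in time $\Ot(\nnz(\mA)+\mathsf T(n/\alpha))$ estimates that, with probability $1-1/\mathrm{poly}(n)$, satisfy
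\[\sigma_p(\va_i)\le\widetilde\sigma_i\le(1+\varepsilon)\sigma_p(\va_i)+\tfrac{\alpha^{\max(1,p-1)}}{n}\Stot\quad\text{for all }i\in[n].\]
\end{theorem}

\begin{proof}
We analyze Algorithm~\ref{alg:hash}, writing $\nu=\nu_\mA$ and $t=\min(p,p')$. Fix a row $i$ and a round. The sum of its bucket is $s_i\va_i+\vu$, where $\vu$ is independent of the sign $s_i$. Since $\nu(\vu+\va_i)+\nu(\vu-\va_i)\ge2\nu(\va_i)$, this sum has norm at least $\nu(\va_i)$ with probability at least $1/2$. In the other direction, Lemma~\ref{lem:type} and Jensen's inequality give
\[
\E\,\nu(\vu)^t\le\frac1k\sum_j\sigma_p(\va_j)^{t/p}\le\frac nk\Big(\frac{\Stot}{n}\Big)^{t/p}.
\]
So with probability at least $0.9$ the norm is at most $\nu(\va_i)+\Delta$, where $\Delta^p=(10n/k)^{p/t}\Stot/n$. By a Chernoff bound, with high probability and for all $i$, the lower bound holds in at least $0.4L$ rounds and the upper bound in at least $0.8L$. Therefore
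\[
\sigma_p(\va_i)\le\widetilde\sigma_i\le(1+\varepsilon)(\nu(\va_i)+\Delta)^p\le(1+\varepsilon)^{p+1}\sigma_p(\va_i)+(4/\varepsilon)^p\Delta^p,
\]
where the last step distinguishes whether $\Delta\le\varepsilon\nu(\va_i)$. Since $p/t=\max(1,p-1)$, the choice of $k$ bounds the last term as claimed. Rescaling $\varepsilon$ gives the guarantee. Forming the sums costs $O(L(\nnz(\mA)+kd))$, and the runtime follows from Theorem~\ref{thm:relative} after increasing $C$.
\end{proof}

\begin{remark}
If $n/\alpha$ is so small that the setup terms in $\mathsf T$ dominate, one can evaluate the bucket sums one at a time, as in~\cite{PWZ23}. The improved error bound does not depend on how they are evaluated.
\end{remark}

\section{Solving a batch of proximal problems}\label{sec:solver}

We now prove Theorem~\ref{thm:solver}. Let $J$ be a large constant, to be fixed at the end, and set
\begin{gather*}
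b=(5\lambda)^{1/(2J)},\qquad \lambda_j=b^{2j}/5\quad(0\le j\le J),\qquad \delta=\frac1{1000b^7},\\
T=\lceil2b\ln(20b^3)\rceil,\qquad I=\lceil\log_2((3b+2\lambda)/\delta)\rceil .
\end{gather*}
Thus $\lambda_0=1/5$ and $\lambda_J=\lambda$. We have $b\ge2$, since $\lambda\geq m^{2\beta_0}$ and $m$ is large.

We store each iterate $\vt$ in a balanced binary tree over $[m]$ whose nodes hold the sums of $|\theta_i|^r$ and of $|\theta_i|^{r-1}$ over their leaves. Updates copy the affected paths. Hence adding a $k$-sparse vector takes time $\Ot(k)$ and leaves the old version available.

\subsection{Estimating the large entries of a product}

Algorithm~\ref{alg:mult} approximates $\mP\vw$ for a gradient difference $\vw$. In its main branch it never writes down $\vw$, which may be dense.

\begin{algorithm}[ht]
\caption{$\Mult_\gamma(\vt,\vt_0)$: \textbf{Sparse Approximate Product}}\label{alg:mult}
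\begin{algorithmic}[1]
\Statex \textbf{Input:} Trees for $\vt$ and $\vt_0$, and a list $S\supseteq\operatorname{supp}(\vt-\vt_0)$
\Statex \textbf{Output:} A $K$-sparse approximation of $\mP\vw$, where $\vw=\gamma(g(\vt)-g(\vt_0))$
\State Set $K=\lceil(64\sqrt\gamma/\delta)^{1/\beta}\rceil$ and $s=\lceil\max(K,\ m^{2/r},\ \sqrt{m\ell\gamma K})\rceil$
\If{$s\ge m$} compute $\widetilde\vv=\mP\vw$ exactly
\Else
\State Let $\tau=\|\vw\|_1/s$. Obtain $\vu$ from $\vw$ by zeroing the entries of magnitude above $\tau$
\For{$\Theta(\log(Qm))$ independent trials}
\State Draw $i_1,\dots,i_s$ independently, with probabilities $|u_i|/\|\vu\|_1$
\State Set $\widehat\vw=\vw-\vu+\frac{\|\vu\|_1}{s}\sum_{k=1}^s\operatorname{sgn}(u_{i_k})\ve_{i_k}$ \Comment{if $\vu=\mathbf 0$, just set $\widehat\vw=\vw$}
\State Draw a CountSketch $\mPsi\in\R^{s\times m}$, and draw $\mPhi$ from Fact~\ref{fact:hh} with parameter $s$
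\State Run the decoder of Fact~\ref{fact:hh} on $(\mPhi\mP\mPsi^\top)(\mPsi\widehat\vw)$
\EndFor
\State Let $\widetilde\vv$ be the coordinatewise median of the decoded vectors
\EndIf
\State \textbf{Return} $\widetilde\vv$ restricted to its $\min(K,m)$ entries of largest magnitude
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mult}
Let $\gamma\geq1/5$. For any fixed input, with probability $1-1/\mathrm{poly}(Qm)$,
\begin{equation}\label{eq:mult}
\sqrt\gamma\,\|\Mult_\gamma(\vt,\vt_0)-\mP\vw\|_r\le\delta\,[\vw]_\gamma .
\end{equation}
If $Q\geq m^\kappa$ inputs share the matrices $\mPhi$ and $\mPsi$, then the cost is $\Ot(m^2)$ once, plus an amortized $\Ot(|S|+\min(m,s)^\mu)$ per input.
\end{lemma}

\begin{proof}
If $\vw=\mathbf 0$, every trial sketches the zero vector and the claim follows from Fact~\ref{fact:hh}. Otherwise, as all bounds below are homogeneous, assume $[\vw]_\gamma=1$. With $\vv=\mP\vw$, we then have
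\[\|\vv\|_2\le1,\qquad\|\vw\|_2^2\le\|\vw\|_{r'}^2\le\gamma,\qquad\|\vw\|_1^2\le m^{2/r}\gamma\le s\gamma .\]
We first show that $\|\widetilde\vv-\vv\|_\infty\le21/\sqrt K$. This is trivial if $s\ge m$, so consider one trial with $s<m$. The vector $\widehat\vw$ has mean $\vw$ and covariance at most $\tau\operatorname{diag}(|\vu|)\preceq\tau^2\mathbf I\preceq(\gamma/s)\mathbf I$. The trace of this covariance is at most $\|\vw\|_1^2/s\le\gamma$, so $\E\|\widehat\vw\|_2^2\le2\gamma$.

The decoder receives $\mPhi\vv'$, where $\vv'=\mP\mPsi^\top\mPsi\widehat\vw$ is independent of $\mPhi$. We have $v_i'=\langle\mPsi\mP\ve_i,\mPsi\widehat\vw\rangle$ and $\|\mP\ve_i\|_2^2=\mP_{ii}\le\ell$. Adding the variances due to sampling and hashing,
\[
\E(v_i'-v_i)^2\le\frac{\ell\gamma}{s}+\frac{4\ell\gamma}{s}\le\frac{5s}{mK},
\]
where we used $s^2\ge m\ell\gamma K$. Hence both $\E(v_i'-v_i)^2$ and $\E\|\vv'-\vv\|_2^2/s$ are at most $5/K$. By Markov's inequality, applied twice, and Fact~\ref{fact:hh}, with probability at least $0.85$ the decoded $i$th entry differs from $v_i$ by at most
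\[
|v_i'-v_i|+\frac{\|\vv\|_2+\|\vv'-\vv\|_2}{\sqrt s}\le\frac{10+1+10}{\sqrt K}.
\]
Taking medians and a union bound over $i$ proves the claim.

Next we bound the effect of truncation. The kept entries contribute $\ell_r$ error at most $21K^{1/r-1/2}=21K^{-\beta}$. If $K<m$, the $K$th largest magnitude in $\vv$ is at most $1/\sqrt K$. So every discarded entry has $|\widetilde v_i|\le22/\sqrt K$, and thus $|v_i|\le43/\sqrt K$. These entries contribute at most $\|\vv\|_2^{2/r}(43/\sqrt K)^{1-2/r}\le43K^{-\beta}$. The total is $64K^{-\beta}\le\delta/\sqrt\gamma$, which proves \eqref{eq:mult}.

\paragraph{Runtime.} If $s\ge m$, we form each $\vw$ in time $O(m)$ and multiply the batch by $\mP$. Suppose $s<m$. The roots of the trees give $\|\vt\|_r$ and $\|\vt_0\|_r$, so we can list the entries of $\vw$ on $S$. Outside $S$, we have $w_i=\zeta\operatorname{sgn}(\theta_i)|\theta_i|^{r-1}$ for one known scalar $\zeta$. Zeroing $S$ in a copy of the tree of $\vt$ therefore gives the subtree sums of $|w_i|$ outside $S$, in time $\Ot(|S|)$. Descending only through nodes of weight above $\tau$ finds the at most $s$ large entries in time $\Ot(s)$. After these are zeroed, each sample is one random descent, either in this tree or in a tree built on $S$.

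Each matrix $\mPhi\mP\mPsi^\top$ is formed once, in time $\Ot(m^2)$, because both sketches have $\Ot(1)$ nonzeros per column. Both of its sides are $\Ot(s)$, so applying it to the batch costs $\Ot(s^\mu)$ per input. Hashing, decoding, and taking medians cost $\Ot(s)$ per input.
\end{proof}

\subsection{The recursion}

Algorithm~\ref{alg:solve} approximately solves the equation $G_{\lambda_j}(\vt)=G_{\lambda_j}(\vt_0)+\vxi$. Its outer loop is Nesterov's method. Its inner loop evaluates a gradient by iterative refinement at level $j-1$.

\begin{algorithm}[ht]
\caption{$\Solve_j(\vt_0,\vxi)$: \textbf{Recursive Proximal Solver}}\label{alg:solve}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Level $j$, a tree for $\vt_0$, and a vector $\vxi$ given by its nonzero entries
\Statex \textbf{Output:} A vector $\vt$ satisfying \eqref{eq:contract}
\State Set $\vz=\vt_0+\vxi$. If $j=0$, \textbf{return} $\vz$
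\State Set $\gamma=\lambda_{j-1}$ and $\widetilde\vx_0=\widetilde\vv_0=\mathbf 0$
\For{$t=0,1,\dots,T$}
\State Set $\widetilde\vy_t=(b\widetilde\vx_t+\widetilde\vv_t)/(b+1)$ and $\vt=\vz$
\For{$I$ iterations}
\State $\vxi'\gets(\vz-\vt)+\widetilde\vy_t-\Mult_\gamma(\vt,\vt_0)$
\State $\vt\gets\Solve_{j-1}(\vt,\vxi')$
\EndFor
\State Set $\vt^{(t)}=\vt$ and $\widetilde\vv_{t+1}=(1-\frac1b)\widetilde\vv_t-(b-\frac1b)\Mult_\gamma(\vt^{(t)},\vt_0)$
\State Set $\widetilde\vx_{t+1}=(1-\frac1b)\widetilde\vx_t+\frac1b\widetilde\vv_{t+1}$
\EndFor
\State \textbf{Return} $\vt^{(T)}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solve}
If every call to $\Mult$ satisfies \eqref{eq:mult}, then the output $\vt$ of $\Solve_j(\vt_0,\vxi)$ satisfies
\begin{equation}\label{eq:contract}
\N_{\lambda_j}\big(G_{\lambda_j}(\vt)-G_{\lambda_j}(\vt_0)-\vxi\big)\le\tfrac14\N_{\lambda_j}(\vxi).
\end{equation}
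\end{lemma}

\begin{proof}
We use induction on $j$, and write $\rho=\N_{\lambda_j}(\vxi)$. We use Lemma~\ref{lem:basic}(i) and $\|\cdot\|_r\le\|\cdot\|_2\le\|\cdot\|_{r'}$ throughout.

\paragraph{Base case.} For $j=0$, the residual is $\lambda_0\mP(g(\vz)-g(\vt_0))$. By \eqref{eq:smooth}, its $\N_{\lambda_0}$-norm is at most $\lambda_0^{3/2}\|\vxi\|_r\le\lambda_0\sqrt{1+\lambda_0}\,\rho\le\rho/4$.

\paragraph{An auxiliary objective.} Let $j\ge1$, so that $\lambda_j=b^2\gamma$. For $\vy\in V$, define
\[
\vw(\vt)=\gamma(g(\vt)-g(\vt_0)),\qquad R(\vt,\vy)=\vz+\vy-\vt-\mP\vw(\vt)=G_\gamma(\vt_0)+\vxi+\vy-G_\gamma(\vt).
\]
Let $\vt[\vy]$ be the unique zero of $R(\cdot,\vy)$. Applying Lemma~\ref{lem:basic}(ii) to the pairs $(\vt,\vt[\vy])$ and $(\vt,\vt_0)$ gives
\begin{align}
\|\mP\vw(\vt)-\mP\vw(\vt[\vy])\|_2&\le\N_\gamma(R(\vt,\vy)),\label{eq:graderr}\\
[\vw(\vt)]_\gamma&\le\rho+\|\vy\|_2+\N_\gamma(R(\vt,\vy)).\label{eq:wsize}
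\end{align}
By Lemma~\ref{lem:basic}(iv), there is a $1$-smooth and $b^{-2}$-strongly convex function $H$ on $V$ with
\[\nabla H(\vy)=b^{-2}\vy+(1-b^{-2})\mP\vw(\vt[\vy]).\]
Expanding the definitions shows that, for all $\vt$ and $\vy$,
\begin{equation}\label{eq:identity}
G_{\lambda_j}(\vt)-G_{\lambda_j}(\vt_0)-\vxi=-R(\vt,\vy)+b^2\big(b^{-2}\vy+(1-b^{-2})\mP\vw(\vt)\big).
\end{equation}
Let $\vy^\star$ minimize $H$, and let $\vt^\star=\vt[\vy^\star]$. The right side of \eqref{eq:identity} vanishes at $(\vt^\star,\vy^\star)$, so Lemma~\ref{lem:basic}(ii) gives $\|b^2\mP\vw(\vt^\star)\|_2\le\rho$. Since $\vy^\star=-(b^2-1)\mP\vw(\vt^\star)$, we conclude that $\|\vy^\star\|_2\le\rho$.

For the analysis, define $\vx_t,\vv_t,\vy_t\in V$ by the same recurrences as $\widetilde\vx_t,\widetilde\vv_t,\widetilde\vy_t$, using the same points $\vt^{(t)}$ but the exact products $\mP\vw(\vt^{(t)})$. These are the iterates of Lemma~\ref{lem:agd} with
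\[\vh_t=b^{-2}\vy_t+(1-b^{-2})\mP\vw(\vt^{(t)}).\]

\paragraph{The inner loop.} Put $\chi=16b^3\delta\rho=0.016\rho/b^4$. We claim that, for all $t\le T$,
\begin{equation}\label{eq:claim}
\N_\gamma(R(\vt^{(t)},\vy_t))\le\chi .
\end{equation}
Suppose this holds at all steps before $t$. By \eqref{eq:graderr}, the gradient errors at those steps are at most $\chi$. Lemma~\ref{lem:agd} then gives, for all $t'\le t$,
\begin{equation}\label{eq:ydist}
\|\vy_{t'}-\vy^\star\|_2\le\sqrt2\,b\,e^{-t'/(2b)}\rho+0.046\rho/b^2,\qquad\text{and so}\qquad\|\vy_{t'}\|_2\le3b\rho .
\end{equation}
By \eqref{eq:wsize}, we have $[\vw(\vt^{(t')})]_\gamma\le5b\rho$ for $t'<t$. So each product that entered $\widetilde\vv_t$ has $\ell_r$ error at most $E=5b\delta\rho/\sqrt\gamma$. One update multiplies the error of $\widetilde\vv$ by $1-1/b$ and adds at most $bE$, so this error never exceeds $b^2E$. The vectors $\widetilde\vx_t$ and $\widetilde\vy_t$ are formed by convex combinations and inherit the bound. Thus $\N_\gamma(\widetilde\vy_t-\vy_t)\le5b^3\delta\rho$.

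Consider one inner iteration at step $t$, which takes $\vt$ to $\vt^+$. Write $R=R(\vt,\vy_t)$ and $R^+=R(\vt^+,\vy_t)$. By \eqref{eq:mult} and \eqref{eq:wsize},
\[
\N_\gamma(\vxi'-R)\le5b^3\delta\rho+\delta\big(4b\rho+\N_\gamma(R)\big)\le6b^3\delta\rho+\delta\N_\gamma(R).
\]
Now $R^+=(R-\vxi')-(G_\gamma(\vt^+)-G_\gamma(\vt)-\vxi')$. Using \eqref{eq:contract} at level $j-1$,
\[
\N_\gamma(R^+)\le\tfrac54\N_\gamma(\vxi'-R)+\tfrac14\N_\gamma(R)\le\tfrac12\N_\gamma(R)+7.5\,b^3\delta\rho .
\]
The loop starts with $R(\vz,\vy_t)=\vy_t-\mP\vw(\vz)\in V$. By \eqref{eq:smooth} and $\lambda_j\ge4/5$, its norm is at most $3b\rho+\gamma\|\vxi\|_r\le(3b+2\lambda)\rho$. After $I$ iterations, the norm is therefore at most $\delta\rho+15b^3\delta\rho\le\chi$. This proves \eqref{eq:claim}.

\paragraph{The output.} By \eqref{eq:identity}, the residual of $\vt^{(T)}$ is $-R(\vt^{(T)},\vy_T)+b^2\vh_T$. Here $\vh_T\in V$, and $\|\vh_T\|_2\le\|\vy_T-\vy^\star\|_2+\chi$ by smoothness of $H$ and \eqref{eq:graderr}. By \eqref{eq:claim}, \eqref{eq:ydist}, and the choice of $T$, the residual has $\N_{\lambda_j}$-norm at most
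\[
b\chi+b^2\chi+b^2\|\vy_T-\vy^\star\|_2\le\big(0.002+0.004+\tfrac{\sqrt2}{20}+0.046\big)\rho\le\rho/4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solver}}

\begin{proof}
For each $\vc$, start from $\vt=\mathbf 0$ and repeat $\vt\gets\Solve_J(\vt,\vc-G_\lambda(\vt))$ for $k=\Theta(\log m)$ rounds, computing $G_\lambda(\vt)$ exactly. The sequence of calls does not depend on $\vc$. We may therefore run the $Q$ instances in lockstep and let them share the matrices $\mPhi$ and $\mPsi$ in each call to $\Mult$.

\paragraph{Correctness.} Each call to $\Mult$ uses fresh randomness, which is independent of its inputs. There are $\mathrm{poly}(m)$ calls per instance. By Lemma~\ref{lem:mult} and a union bound, all of them satisfy \eqref{eq:mult} with probability $0.999$. Lemma~\ref{lem:solve} then shows that the final residual $\vxi=G_\lambda(\vt)-\vc$ has $\N_\lambda(\vxi)\le4^{-k}\sqrt\lambda\|\vc\|_2$. With $\vt_\lambda=G_\lambda^{-1}(\vc)$, we have
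\[\vt-\vt_\lambda=\vxi-\lambda\mP(g(\vt)-g(\vt_\lambda)).\]
By Lemma~\ref{lem:basic}(i) and (ii), $\|\vt-\vt_\lambda\|_r\le3\N_\lambda(\vxi)\le m^{-6}\|\vc\|_2$.

\paragraph{Sparsity.} From here on, exponents written as $b^{O(1)}$ depend on $\beta_0$ and $\mu$ but not on $J$. A call to $\Solve_j$ directly makes at most $q=(T+1)(I+1)=O(b\log^2m)$ calls to each of $\Mult$ and $\Solve_{j-1}$. Its calls to $\Mult$ return at most $K_j\le b^{O(1)}\lambda_{j-1}^{1/(2\beta)}$ nonzeros each.

Fix a call at level $j\geq1$, with $\gamma=\lambda_{j-1}$. Let $U$ be the union of the supports of all outputs of $\Mult$ in this call and its descendants. By induction along the execution, the vectors $\vt-\vz$, $\vxi'$, $\widetilde\vx_t$, $\widetilde\vv_t$, and $\widetilde\vy_t$ are supported in $U$. We maintain them as sparse lists, and each call returns its list for $\vt-\vz$ together with the tree. Since $J$ is constant and $1/\beta>1$,
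\[
|U|\le\sum_{i=1}^jq^{j-i+1}K_i=\Ot\big(b^{O(1)}\gamma^{1/(2\beta)}\big).
\]
The input $\vxi$ obeys a sparsity bound of the same form. For $j<J$, it is supported in the parent's set $U$. For $j=J$, we have $m\le\lambda^{1/(2\beta)}=b^{1/\beta}\gamma^{1/(2\beta)}$. Hence the list $S=\operatorname{supp}\vxi\cup\operatorname{supp}(\vt-\vz)$, and all vector and tree operations, cost $\Ot(\min(m,b^{O(1)}\gamma^{1/(2\beta)}))$ per call to $\Mult$. We charge the work at level $0$ to the parent.

\paragraph{Runtime.} Level $j$ makes $kq^{J-j+1}=\Ot(\sqrt{\lambda/\gamma})$ batched calls to $\Mult$. Over all levels, forming the sketched matrices thus costs $\Ot(\sqrt\lambda\,m^2)$. By Lemma~\ref{lem:mult}, the remaining cost of level $j$, per instance, is
\begin{equation}\label{eq:level}
\Ot\Big(b^{O(1)}m^{\mu-1}\sqrt{\lambda/\gamma}\,\Big[\min\big(m,\gamma^{\frac1{2\beta}}\big)+m^{1-2\beta}+\min\big(m,\sqrt{m\ell}\,\gamma^{\frac{1+2\beta}{4\beta}}\big)\Big]\Big).
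\end{equation}
We use $\min(m,X)\le m^{1-u}X^u$ for $u\in[0,1]$. Taking $u=\beta$ bounds the first term in brackets by $m^{1-\beta}\sqrt\gamma$. The second is $O(m^{1-\beta}\sqrt\gamma)$, because $\gamma\ge1/5$. Taking $u=2\beta/(1+2\beta)$ bounds the third by
\[
m(\ell/m)^{\beta/(1+2\beta)}\sqrt\gamma=m^{1-\beta}(\ell m^{2\beta})^{\beta/(1+2\beta)}\sqrt\gamma .
\]
So $\gamma$ cancels in \eqref{eq:level}, and each of the $J$ levels costs
\[\Ot\big(b^{O(1)}m^{\mu-\beta}\sqrt\lambda\,\max(1,\ell m^{2\beta})^{\beta/(1+2\beta)}\big)\]
per instance. This dominates the $\Ot(m^\mu)$ cost of the exact residuals. Finally, $b\le(5m^4)^{1/(2J)}$, so a sufficiently large constant $J$ makes $b^{O(1)}=O(m^\eta)$.
\end{proof}

\appendix
\section{Omitted proofs: preliminaries}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
We claim that
\[\tfrac12\big(\|\vx+\vy\|_{p'}^t+\|\vx-\vy\|_{p'}^t\big)\le\|\vx\|_{p'}^t+\|\vy\|_{p'}^t.\]
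For $p=1$ this is the triangle inequality, and for $p\ge2$ it is one of Clarkson's inequalities~\cite{Cla36}. For $1<p<2$, it follows from the power mean inequality and Clarkson's inequality
$(\frac12\|\vx+\vy\|_{p'}^{p'}+\frac12\|\vx-\vy\|_{p'}^{p'})^{1/p'}\le(\|\vx\|_{p'}^p+\|\vy\|_{p'}^p)^{1/p}$.
Choose $\vy_j$ attaining the minimum in \eqref{eq:nu} for $\vu_j$. Then $\nu_\mA(\sum_js_j\vu_j)\le\|\sum_js_j\vy_j\|_{p'}$, and we apply the claim to one sign at a time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Delete the zero rows. The Lewis weights $w_i$ of the remaining rows $\mathbf b_i$ satisfy $\sum_iw_i=d$ and $\mathbf b_i^\top\mathbf M^{-1}\mathbf b_i=w_i^{2/p}$, where $\mathbf M=\sum_jw_j^{1-2/p}\mathbf b_j\mathbf b_j^\top$. Compute $\widetilde w_i\in[w_i,2w_i]$ in polynomial time~\cite{CP15,FLPS22}. Replace $\mathbf b_i$ by $k_i=\lceil M\widetilde w_i/d\rceil$ copies of $k_i^{-1/p}\mathbf b_i$. This preserves $\ell_p$ norms and gives between $M$ and $3M$ rows. Since $p>2$ and $k_i\ge Mw_i/d$, we have $\mB'^\top\mB'\succeq(M/d)^{1-2/p}\mathbf M$. So each copy of row $i$ has leverage score at most
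\[(Mw_i/d)^{-2/p}(M/d)^{2/p-1}w_i^{2/p}=d/M\le3d/m.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) The first bound and the bound $\sqrt\lambda\|\vxi\|_r$ follow by choosing, in the minimum, the vector itself and $\mathbf 0$, respectively. The lower bound follows from $\|\vxi\|_r\le\|\vv\|_2+\|\vxi-\vv\|_r$ and Cauchy--Schwarz. The comparison of $\N_\gamma$ with $\N_\lambda$ holds for each $\vv$ separately.

(ii) For $\vv\in V$, we have $\langle\vxi,\vw\rangle=\langle\vv,\mP\vw\rangle+\langle\vxi-\vv,\vw\rangle$. So H\"older's inequality and Cauchy--Schwarz give $\langle\vxi,\vw\rangle\le\N_\lambda(\vxi)[\vw]_\lambda$. Take $\vxi=G_\lambda(\vt)-G_\lambda(\vt')$ and $\vw=\lambda(g(\vt)-g(\vt'))$. By \eqref{eq:smooth}, $\langle\vxi,\vw\rangle=\langle\vt-\vt',\vw\rangle+\|\mP\vw\|_2^2\ge[\vw]_\lambda^2$, and the claim follows.

(iii) The equation $G_\lambda(\vt)=\vc$ forces $\vt\in\vc+V$. On this affine space, it is the optimality condition of the stated strongly convex problem.

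(iv) The Moreau envelope $\vy\mapsto\min_{\vv\in V}\{\lambda f(\vc+\vv)+\frac12\|\vv-\vy\|_2^2\}$ is convex and $1$-smooth on $V$. Its gradient is $\vy-\vv$, where $\vv$ is the minimizer. By (iii), $\vc+\vv=G_\lambda^{-1}(\vc+\vy)$, so $\vy-\vv=\lambda\mP g(\vc+\vv)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agd}]
We use Nesterov's potential. Put $a=1/b$, and translate so that the minimizer is $\mathbf 0$ and $\min H=0$. Let $F(\vx,\vv)=H(\vx)+\frac{a^2}2\|\vv\|_2^2$. First consider one step from $(\vx,\vv)$ with the exact gradient $\vh=\nabla H(\vy)$, and write $\vu=(1-a)\vv+a\vy$. The recurrences give
\[\vy-\vx=a(\vv-\vy),\qquad\vv^+=\vu-\vh/a,\qquad\vx^+=\vy-\vh.\]
Convexity gives $H(\vy)\le H(\vx)+a\langle\vh,\vv-\vy\rangle$, and strong convexity gives $H(\vy)\le\langle\vh,\vy\rangle-\frac{a^2}2\|\vy\|_2^2$. Averaging these with weights $1-a$ and $a$, and using smoothness,
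\[
H(\vx^+)\le H(\vy)-\tfrac12\|\vh\|_2^2\le(1-a)H(\vx)+a\langle\vh,\vu\rangle-\tfrac{a^3}2\|\vy\|_2^2-\tfrac12\|\vh\|_2^2 .
\]
Since $\|\vu\|_2^2\le(1-a)\|\vv\|_2^2+a\|\vy\|_2^2$, we also have
\[
\tfrac{a^2}2\|\vv^+\|_2^2\le(1-a)\tfrac{a^2}2\|\vv\|_2^2+\tfrac{a^3}2\|\vy\|_2^2-a\langle\vh,\vu\rangle+\tfrac12\|\vh\|_2^2 .
\]
Adding the two displays gives $F(\vx^+,\vv^+)\le(1-a)F(\vx,\vv)$.

A gradient error of norm at most $\chi$ moves $\vx^+$ by at most $\chi$ and $\vv^+$ by at most $\chi/a$. The function $\sqrt H$ is $(1/\sqrt2)$-Lipschitz, because $\|\nabla H\|_2^2\le2H$. So the error changes $\sqrt F$ by at most $\chi$. Writing $F_t=F(\vx_t,\vv_t)$, we obtain $\sqrt{F_{t+1}}\le(1-a/2)\sqrt{F_t}+\chi$, and hence $\sqrt{F_t}\le e^{-at/2}\sqrt{F_0}+2b\chi$. In the original coordinates, $F_0\le\|\vy^\star\|_2^2$ by smoothness. Both $\vx_t$ and $\vv_t$ are within $b\sqrt{2F_t}$ of $\vy^\star$, and so is their convex combination $\vy_t$.
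\end{proof}

\end{document}
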